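# The Effective Sample Size of a Network with Entangled Missingness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of entangled missingness says when a law is identified, but not what can be learned from a single network. We answer this question for means and linear contrasts when the missingness mechanisms are unknown and may differ between units.

Suppose first that outcomes are bounded and i.i.d. Given the outcomes, units go missing independently, with probabilities at most $\varepsilon\le1/2$ that depend arbitrarily on their neighbors' outcomes. For every network, the minimax mean squared error for the mean is, up to universal constants, the reciprocal of the value of a linear program. The program maximizes total weight, giving each unit at most $1$ and each mutual clique at most $\varepsilon^{-2}$.

We then allow hidden variables and all three types of entanglement. We assume a linear mean model of fixed dimension, bounded variances, positivity and bounded affector degrees. A weighted complete-case estimator attains a risk bound computed from the graph. If no missingness indicator directly causes another, this bound is minimax up to a factor $\log^2n$, and up to a constant under either of two further conditions. In particular, identification of the full law is neither necessary nor sufficient for consistent estimation of the mean.

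## 1. Introduction

In studies of classrooms, villages and online communities, whether one person responds often depends on other people. Graphical missing data theory was developed for independent records [1–3]. Srinivasan, Bhattacharya, Nabi, Ogburn and Shpitser [4] extended it to dependent units and distinguished three *entanglements*:

- Under *target law dependence*, the outcomes of different units are dependent.
- Under *missingness process dependence*, a unit's response depends on variables of other units.
- Under *missingness interference*, a unit's outcome changes with the participation of others.

Their results concern identification. For estimation they appeal to many i.i.d. blocks of fixed size, and they point out that estimability is a separate issue under full interference or with heterogeneous blocks. That issue is the subject of this paper.

A familiar strategy from hat-guessing games [5] shows the difficulty. Let $n$ people have independent fair outcomes in $\{-1,1\}$. Each person responds more often when the product of everyone else's outcomes is $1$. Nobody's response depends on their own outcome, and the full law is identified. Yet each person's product equals their own outcome times the product of all $n$ outcomes. In any one realization, everybody appears to self-censor in the same direction, and the respondents' mean has an error of constant order.

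We show that such coordination requires a clique, and we determine its cost in every network (Theorem 1). We then replace cliques by *coalitions*, which are defined for any combination of entanglements, and bound the minimax risk for contrasts such as direct and spillover effects (Theorem 2). The general lower bound excludes directed edges between indicators, although it allows them hidden common causes.

**Earlier work.** Causal effects have been estimated from one network under Markov models with shared parameters [6, 7]. Minimax theories are available for network experiments, where the assignment law is known [8, 9], and for nonignorable missingness in i.i.d. samples [10]. These do not cover unknown selection on other units' outcomes.

The closest upper bounds are those of Wang, Guo and Ramon [11], who improved on Janson [12] by weighting fully observed examples with a fractional matching. Our weights reduce to theirs when only the target law is dependent. The role of cliques in hat games was studied by Feige [13] and by Hod and Krzywkowski [14], and Lemma 2 is a weighted statistical relative of that work.

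Our lower bounds mix over mechanisms, as in Robins and Ritov [15]. Rounding the linear program loses a logarithm. To avoid this loss we use the nonsingular Gaussian actions on trees of Arano, Isono and Marrakchi [16], together with the principle that nonamenable spaces carry bounded flows of positive divergence [17]. The quantitative statement we need is proved in full as Lemma 1.

Sec. 2 sets up the model and Sec. 3 defines coalitions. The results are in Sec. 4, their consequences for i.i.d. blocks in Sec. 5, and open questions in Sec. 6. The appendices contain the proofs.

## 2. Graphical Models, Interference, and Missing Data

We use the framework of [4], with one incomplete outcome for each of $n\ge3$ units. Unit $i$ has a missingness indicator $R_i$ and a set $\mathrm{aff}(i)$ of other units, its *affectors*. It has a counterfactual $Z_i^{(1,\mathbf r)}$ for each participation pattern $\mathbf r$ of its affectors. The proxy $Z_i$ equals $Z_i^{(1,\mathbf R_{\mathrm{aff}(i)})}$ if $R_i=1$, and "?" otherwise. We observe one draw of $(\mathbf R,\mathbf Z)$. Write
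$$J_i=\{i\}\cup\mathrm{aff}(i),\qquad Y_i=Z_i^{(1,\mathbf 1)},\qquad W_i=\prod_{j\in J_i}R_j .$$
The *full-observability outcome* $Y_i$ is recorded when $W_i=1$.

Let $\mathcal G$ be a known finite DAG on the counterfactuals, the indicators and any hidden variables. Proxies are left out of $\mathcal G$, and every child of an indicator is an indicator. Each variable is a real-valued function of its parents and its own independent noise term. These structural equations are unknown and unrelated to one another. We write $\mathrm{an}(v)$ for the ancestors of $v$, including $v$.

Baseline covariates and treatments are held fixed and summarized in known vectors $x_i\in\mathbb R^k$.

**Assumption 1.** $\mathbb E Y_i=x_i^\top\beta$, where $\|x_i\|\le1$ and $\|\beta\|\le1/2$. Also $\mathrm{Var}(Y_i)\le2$.

**Assumption 2.** $P(R_j=1\mid\mathrm{pa}(R_j))\ge p$ for all $j$, where $0<p<1$.

**Assumption 3.** Each $J_i$ has at most $D$ elements, and each unit belongs to at most $D$ of the sets $J_i$.

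The numbers in Assumption 1 fix a scale. Assumption 3 restricts only missingness interference, so $\mathcal G$ may be dense. Any counterfactual may be a parent of an indicator; we do not need Assumption 1 of [4].

The target is a contrast $c^\top\beta$. If $x_i$ indicates the exposure level of unit $i$, these contrasts include direct and spillover effects under full participation.

## 3. Graphical Representation of Coordinated Missingness

Let
$$A_i=\mathrm{an}(Y_i),\qquad \mathcal U=\bigcup_iA_i,\qquad B_i=\mathcal U\cap\bigcup_{j\in J_i}\mathrm{an}(R_j).$$
Call unit $i$ *clean* if $A_i\cap B_i=\emptyset$. For $S\subseteq\mathcal U$, the *coalition* of $S$ is
$$C(S)=\{i\text{ clean}:\ S\cap A_i\ne\emptyset,\ \ S\subseteq A_i\cup B_i\}.$$
For each member, part of $S$ can influence its outcome, and the rest of $S$ can influence whether that outcome is recorded.

The *admissible weights* form the polytope
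$$\mathcal W=\Big\{w\ge0:\ w_i=0\text{ unless $i$ is clean},\ \ \sum_{i\in C(S)}w_i\le1\text{ for all }S\Big\}.$$
Every clean $i$ lies in $C(\{Y_i\})$, so admissible weights are at most $1$.

**Scenario 1 (target law dependence).** Suppose every $B_i$ is empty. The maximal coalitions consist of units whose outcomes share an ancestor, and $\mathcal W$ is the fractional matching polytope of [11].

**Scenario 2 (missingness process dependence).** Suppose there are no affectors, and the only edges are $Y_j\to R_i$ for $j$ in a set $\mathrm{nb}(i)$ that excludes $i$. The coalitions are the *mutual cliques*: sets $C$ such that $j\in\mathrm{nb}(i)$ for all distinct $i,j\in C$.

**Scenario 3 (adding missingness interference).** Add affectors to Scenario 2. Unit $i$ is clean if it lies outside $\bigcup_{j\in J_i}\mathrm{nb}(j)$, that is, if it suffers no affector-censoring. The coalitions are the mutual cliques of clean units for these enlarged neighborhoods.

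## 4. Estimation in Entangled Missingness Models

### 4.1. Estimation Without Missingness Interference

In Scenario 2, define the *effective sample size*
$$N_\varepsilon=\max\Big\{\sum_iw_i:\ 0\le w_i\le1,\ \ \sum_{i\in C}w_i\le\varepsilon^{-2}\text{ for every mutual clique }C\Big\}.\tag{1}$$
This is a capped version of Shannon's fractional packing number [18].

**Theorem 1.** *Fix any neighborhoods with $i\notin\mathrm{nb}(i)$, and any $\varepsilon\in(0,1/2]$. Let the $Y_i$ be i.i.d. in $[-1,1]$ with mean $\theta$. Given $\mathbf Y$, let the $R_i$ be independent, with $P(R_i=0\mid\mathbf Y)\le\varepsilon$ an unknown, unit-specific function of $\mathbf Y_{\mathrm{nb}(i)}$. Then*
$$\frac{10^{-9}}{N_\varepsilon}\ \le\ \inf_{\hat\theta}\sup\mathbb E(\hat\theta-\theta)^2\ \le\ \frac{116}{N_\varepsilon}.$$
*The lower bound already holds for outcomes in $\{-1,1\}$. The upper bound is attained by $\hat\theta=\sum w_iR_iY_i/\sum w_iR_i$, with $w$ optimal in (1) and $0/0=0$.*

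*Moreover, for any nonzero feasible $w$, the following interval covers $\theta$ with probability at least $1-\alpha$:*
$$\hat\theta\pm\frac{5}{2}\cdot\frac{(\sum w_i/\alpha)^{1/2}}{\sum w_iR_i}.$$

*Proof.* See Appendix B. The constants are not optimized. □

These graphs have no self-censoring and no colluders, so all of them identify the full law [2]. Their statistical behavior varies widely.

- In the complete network, $N_\varepsilon=\min(n,\varepsilon^{-2})$. For fixed $\varepsilon$, no estimator is uniformly consistent.
- If no mutual clique has more than $\varepsilon^{-2}$ members, then $N_\varepsilon=n$. This covers complete bipartite networks and all networks without reciprocated ties.
- If each pair is mutually tied with probability $1/2$, then $N_\varepsilon\asymp n/\max(1,\varepsilon^2\log n)$ with high probability. Indeed, cliques have size $O(\log n)$, and $O(n/\log n)$ of them cover the network [19]. A method that keeps only pairwise nonadjacent units would keep $O(\log n)$ units.

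### 4.2. Estimation With Missingness Interference

Now let $\mathcal G$ be any graph as in Sec. 2. Define
$$Q_w=I+\sum_iw_ix_ix_i^\top,\qquad \Phi(c)=\min_{w\in\mathcal W}c^\top Q_w^{-1}c .$$
For a minimizing $w$, let
$$\hat\beta=\arg\min_{\|b\|\le1/2}\Big\{\sum_iw_iW_i(Y_i-x_i^\top b)^2+\|b\|^2\Big\}.\tag{2}$$

Two more quantities enter the lower bound. Let $\ell$ be the number of distinct vectors $x_i$, and let
$$\kappa=\max_{i\text{ clean}}\ \min_{j\in J_i}\big|(A_i\cup B_i)\setminus\mathrm{an}(R_j)\big|,$$
with $\kappa=0$ if no unit is clean. In Scenario 2, $\kappa=1$ however dense the network is.

**Theorem 2.** *Let $\mathcal R(c)$ be the minimax mean squared error for $c^\top\beta$ under Assumptions 1–3.*

*(i) For every $\mathcal G$, the estimator (2) gives $\mathcal R(c)\le6kD^2p^{-2D}\,\Phi(c)$.*

*(ii) If $\mathcal G$ has no edge between indicators, then $\mathcal R(c)\ge c_0\Phi(c)/\Lambda$. Here $c_0>0$ depends only on $p$ and $D$, and*
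$$\Lambda=\min\Big\{\log^2n,\quad 2^\kappa,\quad \ell+(\log n)^{10}\max_i\Phi(x_i)\Big\}.$$

*Proof.* See Appendix B. □

For fixed $k,p,D$ and graphs as in (ii), $\Phi(c)$ is therefore always the minimax risk up to a factor $\log^2n$. It is the exact order if $\kappa$ is bounded. It is also the exact order if there are boundedly many exposure levels and each has $\Phi(x_i)\le(\log n)^{-10}$.

For a common mean the result is simpler. Let $\rho^*=\max_{w\in\mathcal W}\sum_iw_i$, and let $\rho$ be the least number of coalitions that cover the clean units.

**Corollary 1.** *Suppose Assumptions 1–3 hold with $k=1$ and $x_i=1$, and $\mathcal G$ has no edge between indicators. With constants depending only on $p$ and $D$, the minimax risk for the mean satisfies*
$$\max\Big\{\frac1{1+\rho},\ \frac1{\rho^*+\log^{10}n}\Big\}\ \lesssim\ \mathcal R\ \lesssim\ \frac1{1+\rho^*}.$$
*In particular, $\mathcal R\asymp1/\rho^*$ whenever $\rho^*\ge\log^{10}n$.*

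As an illustration, two entanglements that are harmless separately can together prevent consistent estimation. Take independent outcomes with a common mean, and arrange the units in an ordered list of dyads. Consider two features:

1. The members of each dyad are each other's affectors.
2. The first member's response depends on the outcomes $Y_j$ of earlier dyads. The second member's response depends on those of later dyads.

With either feature alone, coalitions have at most two members and the risk is of order $1/n$. With both, the first members form one coalition and the second members form another. Then $\rho=2$, and the risk stays bounded away from zero.

The full-observability law is nevertheless identified in this example. The parents of $R_j$ are recorded whenever all other indicators equal $1$, so every propensity score is identified.

## 5. Implications for I.I.D. Blocks

The lower bound of Theorem 1 uses mechanisms that differ between units. It survives in the i.i.d. block setting of [4] if nonresponse has a block-level random effect.

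**Corollary 2.** *Take $b$ i.i.d. blocks. In each, let the model of Theorem 1 hold conditionally on a hidden common cause of the indicators that is independent of the outcomes. If one block has effective sample size $N_\varepsilon$, the minimax risk for $\theta$ is of order $1/(bN_\varepsilon)$, with universal constants.*

A fully connected block of size $m$ is thus worth $\min(m,\varepsilon^{-2})$ independent observations.

In this model any tie creates a colluding path $Y_i\to R_j\leftrightarrow R_i$, so the full law is not identified [2]. The mean is still estimable at the rate $1/n$ when mutual cliques are bounded, even with $b=1$.

## 6. Discussion

With unknown, unit-specific mechanisms, the information in a network is governed by how its coalitions overlap. This is a different graphical property from the absence of colluding paths, which governs identification. Computing the best weights may be expensive, since there can be exponentially many coalitions. However, the proofs give a risk bound for every admissible choice.

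Several questions remain. A matching lower bound for graphs with edges between indicators must account for how little information a binary indicator can relay. Our constants are exponential in $D$, so dense missingness interference is not covered. We also do not know whether some growth in $\Lambda$ is necessary outside the two cases where we have bounded it.

## Appendix A. Technical Tools

### A.1. Standard facts

**Hoeffding decomposition** [20]. A square-integrable function $f$ of countably many independent variables is an orthogonal sum $\sum_If_I$ over finite index sets. Each $f_I$ depends only on the variables in $I$ and integrates to zero in each of them.

**Le Cam's bound.** Suppose the target equals $\theta_0$ under one prior and $-\theta_0$ under another. If the two mixture laws of the data are within total variation $2/3$, the minimax risk is at least $\theta_0^2/3$.

**Rounding** [21]. If a set of at most $n$ points has a fractional cover of weight $t$, it has a cover by at most $(1+\log n)t$ sets of the same family.

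**Duality.** For $z\in\mathbb R^n$, linear programming duality gives
$$\|z\|_{\mathcal G}^2:=\max_{w\in\mathcal W}\sum_iw_iz_i^2=\min\Big\{\sum_Sy_S:\ y\ge0,\ \sum_{S:\,i\in C(S)}y_S\ge z_i^2\text{ for all clean }i\Big\}.\tag{3}$$

### A.2. A bounded function with two different orbit averages

Throughout the appendices, $h\in\{-1,+1\}$ indexes two hypotheses.

Take the infinite 16-regular tree with a distinguished edge $e_0=v_-v_+$. Color its vertices properly with $\pm1$, giving $v_h$ color $h$. Under $P_h^\delta$, the edges carry independent labels $\omega(e)\sim N(\delta c_h(e)/2,1)$, where $c_h(e)$ is the color of the endpoint of $e$ nearer to $v_h$.

The two laws differ only at $e_0$. Their likelihood ratio is $L=dP_+^\delta/dP_-^\delta=e^{\delta\omega(e_0)}$, and their Kullback–Leibler divergence is $\delta^2/2$.

Let $\Gamma=\mathbb F_2^4$. For each $h$, let $\Gamma$ act by tree automorphisms that fix $v_h$ and permute its 16 branches simply transitively. The induced action $g\cdot_h\omega$ on labelings is linear and preserves $P_h^\delta$.

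**Lemma 1.** *For $0<\delta\le1$ there is a measurable function $F_\delta$ with $|F_\delta|\le1$ such that, for both values of $h$ and almost every $\omega$,*
$$\frac1{16}\sum_{g\in\Gamma}F_\delta(g\cdot_h\omega)=\frac{h\delta}{20}.$$

*Proof.* Call a function $h$-invariant if it is invariant under $\cdot_h$.

*Step 1: a mixing inequality.* For real $\lambda$ and complex functions $f\in L^2(P_-)$ and $f'\in L^2(P_+)$, put
$$B(f,f')=\mathbb E_-[ff'L^{1/2-\mathrm i\lambda}].$$
By Cauchy–Schwarz, $|B(f,f')|\le\|f\|\|f'\|$. We claim that if $f$ is $(-)$-invariant and $f'$ is $(+)$-invariant, then
$$|B(f,f')|\le\big(\tfrac12+e^{-\delta^2\lambda^2/2}\big)\|f\|\|f'\|.\tag{4}$$

Call a nonempty finite edge set *$h$-leading* if all its edges farthest from $v_h$ lie in the branch at $v_h$ that contains $e_0$. The 16 images of the family of $h$-leading sets are disjoint. So an $h$-invariant function has at most $1/16$ of its squared norm on $h$-leading Hoeffding components. Deleting the $(-)$-leading components of $f$ and the $(+)$-leading components of $f'$ therefore changes $B$ by at most $\frac12\|f\|\|f'\|$.

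Consider remaining components $f_I$ and $f'_J$. Integrating out a label other than $\omega(e_0)$ shows that $B(f_I,f'_J)=0$ unless $I\setminus\{e_0\}=J\setminus\{e_0\}$.

Suppose this common set is nonempty. Let $d_h$ be its greatest depth on the $v_h$ side of $e_0$, where edges at $v_h$ have depth $1$, and $d_h=0$ if it has no edge on that side. If $d_+\ge d_-$, then $I$ is $(-)$-leading. Otherwise $J$ is $(+)$-leading. Both cases have been deleted. The set $\{e_0\}$ is leading for both signs, so only $I=J=\emptyset$ remains. Its contribution is at most $\|f\|\|f'\|$ times
$$|\mathbb E_-L^{1/2-\mathrm i\lambda}|=e^{-\delta^2(1/4+\lambda^2)/2}.$$
This proves (4).

*Step 2: invariant measures are far apart.* Let $u\in L^1(P_-)$ be real and $(-)$-invariant, and let $v\in L^1(P_+)$ be real and $(+)$-invariant. We claim that
$$\mathbb E_-|vL-u|\ge\frac\delta{20}\big(\mathbb E_-|u|+\mathbb E_+|v|\big).\tag{5}$$
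Taking absolute values does not increase the left side, so assume $u,v\ge0$.

Let $\nu$ be the Cauchy law with characteristic function $e^{-|t|/2}$. For $x,y\ge0$,
$$\min(x,y)=\int x^{1/2+\mathrm i\lambda}y^{1/2-\mathrm i\lambda}\,\nu(d\lambda).$$
Hence $\mathbb E_-\min(u,vL)=\int B(u^{1/2+\mathrm i\lambda},v^{1/2-\mathrm i\lambda})\,\nu(d\lambda)$.

For $|\lambda|\ge2/\delta$, the factor in (4) is at most $2/3$. This range has $\nu$-measure $\frac2\pi\arctan(\delta/4)\ge0.15\,\delta$. Using Cauchy–Schwarz for the other $\lambda$,
$$\mathbb E_-\min(u,vL)\le\Big(1-\frac\delta{20}\Big)\frac{\mathbb E_-u+\mathbb E_+v}2 .$$
Since $|x-y|=x+y-2\min(x,y)$, this gives (5).

*Step 3: duality.* By (5), the map $vL-u\mapsto\frac\delta{20}(\mathbb E_+v+\mathbb E_-u)$ is a well-defined linear functional of norm at most $1$ on a subspace of $L^1(P_-)$. By the Hahn–Banach theorem it is represented by some $F_\delta$ with $|F_\delta|\le1$.

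Thus $\mathbb E_h[F_\delta f]=\frac{h\delta}{20}\mathbb E_hf$ for every integrable $h$-invariant $f$. Conditional expectation given the $h$-invariant sets is the orbit average, which proves the lemma. □

## Appendix B. Proofs

### B.1. Upper bounds

**Lemma 2.** *Let $X_i=g_i(Y_i-\mathbb EY_i)$, where $g_i$ is a bounded function of the noise terms of $\bigcup_{j\in J_i}\mathrm{an}(R_j)$. For every $w\in\mathcal W$,*
$$\mathbb E\Big(\sum_iw_iX_i\Big)^2\le\sum_iw_i\,\mathbb EX_i^2 .$$

*Proof.* Take Hoeffding decompositions in the noise terms. For clean $i$, integrating out the noise of $A_i$ annihilates $X_i$. So a component $X_{i,I}$ can be nonzero only if $I$ meets $A_i$. It also requires $I\cap\mathcal U\subseteq A_i\cup B_i$. Hence $i\in C(I\cap\mathcal U)$.

This coalition has weight at most $1$, so Cauchy–Schwarz gives $(\sum_iw_iX_{i,I})^2\le\sum_iw_iX_{i,I}^2$. Take expectations and sum over $I$. □

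**Upper bound in Theorem 1.** Let $w$ be feasible in (1), with total weight $N$. Put $e_i=Y_i-\theta$ and $m_i=P(R_i=0\mid\mathbf Y)$. Then
$$\sum w_iR_ie_i=\sum w_ie_i-\sum w_im_ie_i+\sum w_i(R_i-1+m_i)e_i .$$
The first sum has second moment at most $N$. So does the second, by Lemma 2 applied to $\varepsilon^2w\in\mathcal W$. The third has second moment at most $N/4$, by conditional independence. Hence
$$\mathbb E\Big(\sum w_iR_ie_i\Big)^2\le\frac{25N}4,$$
and Chebyshev's inequality gives the interval.

Given $\mathbf Y$, the denominator $\sum w_iR_i$ has mean at least $N/2$ and variance at most $N/4$. It falls below $N/4$ with probability at most $4/N$. Since $|\hat\theta-\theta|\le2$, the risk is at most $100/N+16/N$. □

**Proof of Theorem 2(i).** Write $Q=Q_w$, $\Delta=\hat\beta-\beta$, $\|\Delta\|_Q^2=\Delta^\top Q\Delta$ and $G=\sum w_iW_i(Y_i-\mathbb EY_i)x_i$. The first-order condition for (2) gives
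$$\sum w_iW_i(x_i^\top\Delta)^2+\|\Delta\|^2\le(G-\beta)^\top\Delta\le\big(\|Q^{-1/2}G\|+\tfrac12\big)\|\Delta\|_Q.\tag{6}$$

Realize $R_j=\mathbb I\{U_j\le P(R_j=1\mid\mathrm{pa}(R_j))\}$ with independent uniform variables $U_j$. Then $W_i\ge W_i^0:=\prod_{j\in J_i}\mathbb I\{U_j\le p\}$, and $\mathbb EW_i^0\ge p^D$. Put
$$\Xi=\sum w_i(W_i^0-\mathbb EW_i^0)\,Q^{-1/2}x_ix_i^\top .$$
Since $\|\Delta\|\le1$, the left side of (6) is at least $p^D\|\Delta\|_Q^2-\|\Xi\|_F\|\Delta\|_Q$. Therefore
$$\|\Delta\|_Q\le p^{-D}\big(\|Q^{-1/2}G\|+\|\Xi\|_F+\tfrac12\big).$$

We have $\sum w_ix_i^\top Q^{-1}x_i\le k$. Lemma 2, applied coordinatewise, gives $\mathbb E\|Q^{-1/2}G\|^2\le2k$. Each $W_i^0$ is correlated with at most $D^2$ of the $W_{i'}^0$, so $\mathbb E\|\Xi\|_F^2\le D^2k/4$. Minkowski's inequality yields $\mathbb E\|\Delta\|_Q^2\le6kD^2p^{-2D}$. Finally, $(c^\top\Delta)^2\le c^\top Q^{-1}c\,\|\Delta\|_Q^2$. □

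### B.2. A reduction for the lower bounds

The idea is to split a random sign between a unit's outcome and its indicators. Selection then shifts the mean of the recorded outcome by a multiple of the mean of that sign. We choose this shift to cancel the difference between the hypotheses.

Fix $z\in[-1,1]^n$. Let $V_u$, $u\in\mathcal U$, be independent and uniform on finite abelian groups. We may assume that each $V_u$ contains a spare fair sign.

A *scheme for $z$* specifies, for each $h$, a random *secret* $\Theta$ independent of $V$ and a *state* $\xi$ that is a function of $(\Theta,V)$. For each clean $i$, it also specifies signs $s_i$ and $s_{ij}$, $j\in J_i$. We require:

- **(S1)** The sign $s_i$ is a function of $(\Theta,V_{A_i})$, and $\mathbb E[s_i\mid\Theta]=0$. Each $s_{ij}$ is a function of $(\Theta,V_{\mathcal U\cap\mathrm{an}(R_j)})$.
- **(S2)** Given $\xi$, the products $t_i=s_i\prod_js_{ij}$ are independent, with means $f_i(\xi)-hz_i/1600$. The functions $f_i$ do not depend on $h$, and $|f_i|\le1$.
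- **(S3)** The Kullback–Leibler divergence of the law of $\xi$ under $h=+1$ from its law under $h=-1$ is at most $1/2$.

Multiplying $s_i$ by an independent secret sign of mean $\lambda\in[-1,1]$ multiplies both $f_i$ and $z_i$ by $\lambda$. So it suffices to achieve (S2) with any number at least $|z_i|$ in place of $z_i$. Units with $z_i=0$ are handled by taking $s_i$ to be the spare sign of $V_{Y_i}$ times a fresh secret fair sign.

Set
$$\tau=p^{1/(2D)},\qquad\gamma=\frac{1-\tau}{1+\tau},\qquad\eta=\frac{\gamma^D}{3200}.$$

**Lemma 3.** *Suppose Assumption 3 holds, $\mathcal G$ has no edge between indicators, $z$ has a scheme, and $\|z'\|\le1/10$. Then for each $h$ there is a prior on laws of $\mathcal G$ that satisfy Assumption 2 and*
$$\mathbb EY_i=h(\eta z_i+z_i'),\qquad\mathrm{Var}(Y_i)\le2,$$
*such that the two mixture laws of $(\mathbf R,\mathbf Z)$ are within total variation $2/3$. In Scenario 2, the outcomes can be taken to be $\pm1$-valued.*

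*Proof.* The prior draws a secret, and the structural equations depend on it. We enlarge $\Theta$ with independent variables as needed.

*Signs.* For clean $i$, multiply $(s_i,(s_{ij})_j)$ coordinatewise by secret signs that are uniform subject to having product $1$. Given $\xi$, the resulting vectors are independent across units, with mass functions
$$2^{-|J_i|-1}\Big(1+\mathbb E[t_i\mid\xi]\,s_i\prod_js_{ij}\Big).$$

For any other unit $i$, choose $j^*\in J_i$ and $u\in A_i\cap\mathrm{an}(R_{j^*})$. Let $s_i=s_{ij^*}$ be the spare sign of $V_u$ times a fresh secret fair sign. Let the remaining $s_{ij}$ be fresh secret fair signs.

Now (S1) holds for every unit. Given $\xi$, the sign vectors of different units are independent, and all the $s_{ij}$ are i.i.d. fair.

*Outcomes and indicators.* Put $\mu_i=h(\eta z_i+z_i')$. Let $b_i=\gamma^{D-|J_i|}/2$ for clean $i$, and $b_i=-h\eta z_i/\gamma$ otherwise. Then $|\mu_i|+|b_i|\le1$.

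Using its own noise, vertex $Y_i$ draws a sign $\sigma_i$ with conditional mean $\mu_i+b_is_i$. Using its own noise, vertex $R_j$ takes the value $1$ with probability
$$\prod_{i:\,j\in J_i}r(s_{ij}),\qquad r(+1)=\tau,\quad r(-1)=\tau^2 .$$
This probability is at least $p$. By (S1), $\sigma_i$ has mean $\mu_i$ given the secret.

*Compatibility with $\mathcal G$.* Each $u\in\mathcal U$ draws $V_u$ from its own noise. Each non-indicator vertex $v$ stores the vector $V_{\mathcal U\cap\mathrm{an}(v)}$ plus its own secret uniform mask, encoded injectively as a number $\mathrm{code}_v\in(0,1/2)$. Its value is $\mathrm{code}_v$, except that
$$Y_i=\sigma_i\pm\mathrm{code}_{Y_i},$$
with an independent fair sign. This has the required mean and variance.

A child can decode and unmask its parents, because its equation may depend on the secret. No directed path passes through an indicator, so every vertex receives the inputs required by (S1). Under either mixture, the masked vectors are uniform and independent of $(\xi,\mathbf R,\sigma)$. The informative part of the data is therefore $\mathbf R$ together with the $\sigma_i$ for which $W_i=1$.

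*The observed law.* Given $\xi$, the indicators are independent, with laws that depend on neither $h$ nor $\xi$. Fix a value of $\mathbf R$. If $W_i=1$, the signs of unit $i$ enter its likelihood only through the factor
$$\prod_jr(s_{ij})\ \propto\ \prod_j(1+\gamma s_{ij}).$$
Hence the recorded $\sigma_i$ are independent given $(\xi,\mathbf R)$. For clean $i$, the conditional mean is
$$\mu_i+b_i\gamma^{|J_i|}\,\mathbb E[t_i\mid\xi]=\tfrac12\gamma^Df_i(\xi)+hz_i' .$$
For other $i$, it is $\mu_i+b_i\gamma=hz_i'$.

These means lie in $[-0.6,0.6]$. Bounding Kullback–Leibler divergence by $\chi^2$ divergence, unit $i$ contributes at most $4z_i'^2/0.64$. With (S3), the total divergence is at most $1/2+1/16$. Pinsker's inequality gives total variation below $2/3$.

*Binary outcomes.* In Scenario 2, generate $\sigma_i$ first, with mean $\mu_i$. Then generate $V_{Y_i}$ from its conditional law given $\sigma_i$ and the secret, using a uniform variable that is added to the secret. The joint law is unchanged. Now $V_{Y_i}$ is a function of $\sigma_i$ and the secret, so we can set $Y_i=\sigma_i$. □

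### B.3. Two constructions of schemes

**Lemma 4.** *For each clean $i$, choose $j_i\in J_i$ and $T_i\subseteq\mathcal U$, and let*
$$\mathcal S_i=\{S:\ i\in C(S),\ \ S\setminus\mathrm{an}(R_{j_i})=T_i\}.$$
*Suppose $y\ge0$ satisfies $\sum_Sy_S\le1$ and $\delta_i^2:=\sum_{S\in\mathcal S_i}y_S\ge z_i^2$ for all clean $i$. Then $z$ has a scheme.*

*Proof.* Let the $V_u$ be uniform on $\Gamma$, and write $V(S)=\sum_{u\in S}V_u$. The secret contains independent labelings $\omega_S\sim P_h^{\sqrt{y_S}}$. The state consists of the labelings $\xi_S=V(S)\cdot_h\omega_S$. By invariance these have the same joint law as the $\omega_S$, so the divergence in (S3) is $\sum y_S/2\le1/2$.

Fix a clean $i$ with $\delta_i>0$. The labeling
$$\xi_i=\sum_{S\in\mathcal S_i}\frac{\sqrt{y_S}}{\delta_i}\,\xi_S$$
has law $P_h^{\delta_i}$. By linearity, $\xi_i=V(T_i)\cdot_h\omega_i^*$, where
$$\omega_i^*=\sum_{S\in\mathcal S_i}\frac{\sqrt{y_S}}{\delta_i}\,V(S\setminus T_i)\cdot_h\omega_S .$$
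The labeling $\omega_i^*$ depends only on the secret and on $V_{\mathcal U\cap\mathrm{an}(R_{j_i})}$. By Lemma 1, the expansion in characters of $\Gamma$ has the form
$$F_{\delta_i}(g\cdot_h\omega_i^*)=\frac{h\delta_i}{20}+\sum_{\chi\ne1}c_\chi\,\chi(g),\qquad|c_\chi|\le1 .$$

Independently for each unit, the secret picks one of the 15 nontrivial characters uniformly. Call it $\chi$, and define the signs as follows.

- Put $s_i=\chi(V(T_i\cap A_i))$. For $S\in\mathcal S_i$, cleanness gives $T_i\cap A_i=S\cap A_i\ne\emptyset$. So $s_i$ is fair given the secret.
- Partition $T_i\setminus A_i\subseteq B_i$ into sets $T_{ij}\subseteq\mathrm{an}(R_j)$ for $j\in J_i\setminus\{j_i\}$. Put $s_{ij}=\chi(V(T_{ij}))$.
- Let $s_{ij_i}$ be a sign with mean $c_\chi$, generated from a fresh secret uniform variable.

Given $V$ and the $\omega_S$, the $t_i$ are independent with means $F_{\delta_i}(\xi_i)/15-h\delta_i/300$. Under each hypothesis these means are functions of $\xi$ alone. Rescaling gives (S2). □

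Lemma 4 pools many coalitions when one indicator sees all their differences. The next construction drops this requirement, at the price of a small signal. It activates only a few coalitions at a time and corrects the resulting fluctuation.

**Lemma 5.** *Let $m=\lfloor4\log n\rfloor+1$. Suppose $z$ takes at most $\ell$ values, $\max_i|z_i|\le m^{-5}$, and $\|z\|_{\mathcal G}^2\le1/\ell$. Then $z$ has a scheme.*

*Proof.* Treat each nonzero value of $z$ with an independent copy of the following construction. Let $I$ be the set of clean units with that value, assumed nonempty. Let $\delta$ be its absolute value, and let $\rho_I=\max_{w\in\mathcal W}\sum_{i\in I}w_i\ge1$. Then $\delta^2\rho_I\le1/\ell$.

*Sampling coalitions.* By (3), $I$ has a fractional cover by coalitions with total weight $\rho_I$. Draw $K=\lceil2m\rho_I\rceil$ sets $S_1,\dots,S_K$ independently from the normalized cover. By Chernoff's bound, a given unit of $I$ lies in fewer than $m$ of the $C(S_a)$ with probability at most $e^{-m/4}<1/n$. Fix a draw in which this happens to no unit, and assign each unit exactly $m$ covering indices $a$.

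*The state.* For each $a$, the secret holds a uniform point of $\mathbb Z_{4m}$ and a labeling with law $P_h^\delta$, all independent. Let $\mathbb F_2$ act on $\mathbb Z_{4m}$ by swapping the pairs $\{2j,2j+1\}$ if $h=-1$, and the pairs $\{2j-1,2j\}$ if $h=+1$.

Give each $u\in S_a$ an independent uniform component $V_{u,a}\in\mathbb F_2\times\Gamma$. Let $(q_a,\omega_a)$ be the image of the secret pair under $g_a=\sum_{u\in S_a}V_{u,a}$. It has the same law as the secret pair.

The state records every $q_a$, and records $\omega_a$ only if $q_a=0$. The divergence is $K\delta^2/(8m)\le1/(2\ell)$. Summing over the values of $z$ gives (S3).

*A function with constant orbit averages.* Fix $i\in I$, and label its indices $1,\dots,m$. Put
$$\psi_a(q)=\mathbb I\{q_a=0\}\prod_{a'\ne a}\mathbb I\{q_{a'}\notin\{-1,0,1\}\},\qquad\psi=\sum_a\psi_a .$$
Then $\bar\psi:=\mathbb E\psi=\frac14(1-\frac3{4m})^{m-1}\ge\frac1{16}$. Write $\psi^\circ=\psi-\bar\psi$.

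Let $\Pi_h$ denote averaging over orbits of $(\mathbb F_2\times\Gamma)^m$ under hypothesis $h$. Let $\|f\|_*$ be the supremum, over both $h$ and all orbits, of the sum of the absolute Fourier coefficients of $f$ on the orbit. On $\mathbb F_2$ this sum equals the maximum absolute value. Hence
$$\Big\|\prod_af_a(q_a)\Big\|_*\le\prod_a\max|f_a|.\tag{7}$$
If $\psi_a$ is nonzero somewhere on an orbit, then $q_a\in\{-1,0,1\}$ throughout it, so every other $\psi_{a'}$ vanishes there. Thus $\|\psi\|_*\le1$.

Define
$$H=(\mathrm{Id}-\Pi_-)\sum_{t\ge0}(\Pi_+\Pi_-)^t\,\Pi_+\psi^\circ .$$
In one coordinate, $\Pi_+\Pi_-$ acts on the range of $\Pi_+$ as the lazy random walk on a cycle of length $2m$. Its nontrivial eigenvalues lie in $[0,e^{-2/m^2}]$. After $t$ steps, a $[0,1]$-valued function is therefore within $\sqrt{2m}\,e^{-2t/m^2}$ of its mean, uniformly.

The operators $\Pi_h$ act coordinatewise on products. Telescoping each $\psi_a$ over its $m$ factors writes the $t$-th term of the series as a sum of $m^2$ products, each with one such small factor. By (7), and since $m\ge5$,
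$$\|H\|_*\le2m^2\sqrt{2m}\,(1+m^2/2)\le m^5 .$$
Also $\Pi_-H=0$ and $\Pi_+H=\Pi_+\psi^\circ$. Hence $\Pi_h(\psi^\circ-2H)=-h\Pi_h\psi^\circ$.

Now set
$$\tilde F_i=\sum_aF_\delta(\omega_a)\psi_a(q)+\frac\delta{20}(\psi^\circ-2H).$$
This is a function of the state, and the function does not depend on $h$. By Lemma 1,
$$\Pi_h\tilde F_i=h\delta\bar\psi/20 .$$
A function on $\Gamma$ bounded by $1$ has absolute Fourier sum at most $4$. Since $\delta\le m^{-5}$, it follows that $\|\tilde F_i\|_*\le4+\frac\delta{20}(2+2m^5)\le5$.

*Signs.* As a function of $g=(g_1,\dots,g_m)$,
$$\tilde F_i=h\delta\bar\psi/20+\sum_{\chi\ne1}c_\chi\chi(g),$$
where the $c_\chi$ depend only on the secret and $\sum|c_\chi|\le5$.

Independently for each unit, the secret selects the signed character $\mathrm{sign}(c_\chi)\chi$ with probability $|c_\chi|/5$. With the remaining probability it selects a fixed nontrivial character with a fair sign.

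The selected character factors over the vertices $u\in\bigcup_aS_a\subseteq A_i\cup B_i$. Let $s_i$ be the selected sign times the factors with $u\in A_i$. Assign each other factor to some $s_{ij}$ with $u\in\mathrm{an}(R_j)$. Every $S_a$ meets $A_i$, so $s_i$ is fair given the secret.

Given $V$ and the secret pairs, the $t_i$ are independent with means $\tilde F_i/5-h\delta\bar\psi/100$. As $\bar\psi\ge1/16$, rescaling gives (S2). □

### B.4. Lower bounds

**Lower bound in Theorem 1.** Write $N=N_\varepsilon$. The dual of (1) supplies $d_i,y_C\ge0$ with
$$\sum_id_i+\varepsilon^{-2}\sum_Cy_C=N,\qquad d_i+\sum_{C\ni i}y_C\ge1 .$$
Let $I=\{i:d_i\ge1/2\}$, so $|I|\le2N$. Put $z_i=0$ on $I$ and $z_i=1/(\varepsilon\sqrt{2N})$ elsewhere.

Give the set $\{Y_j:j\in C\}$ weight $y_C/(\varepsilon^2N)$. These weights sum to at most $1$, and those covering $i$ sum to at least $z_i^2$. Lemma 4, with $T_i=\{Y_i\}$, gives a scheme for $z$.

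Take $D=1$ and $p=1-\varepsilon$. Then $\gamma=\varepsilon/(1+\tau)^2\in[\varepsilon/4,\varepsilon]$. Let $\theta_0=\eta/(\varepsilon\sqrt{2N})$ and $z_i'=\theta_0\mathbb I\{i\in I\}$. Then $\|z'\|\le\eta/\varepsilon<1/10$.

Under the priors of Lemma 3, the outcomes are i.i.d. signs with mean $h\theta_0$. By Le Cam's bound, the risk is at least
$$\frac{\theta_0^2}3\ge\frac1{6\cdot12800^2\,N}\ge\frac{10^{-9}}N .\qquad\square$$

**Proof of Theorem 2(ii).** Assume $c\ne0$. We have $c^\top Q_w^{-1}c=\max_v(2c^\top v-v^\top Q_wv)$, and $\mathcal W$ is compact and convex. The minimax theorem and homogeneity give
$$\Phi(c)=\max\big\{(c^\top v)^2:\ \|v\|^2+\|(x_i^\top v)_i\|_{\mathcal G}^2\le1\big\}.\tag{8}$$
Let $v$ be a maximizer, and put $\zeta_i=x_i^\top v$.

Suppose $\zeta/\sqrt{\Lambda'}$ has a scheme for some $\Lambda'\ge1$. Lemma 3, with $z'=0$, gives priors with $\beta=h\eta v/\sqrt{\Lambda'}$. Le Cam's bound then gives
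$$\mathcal R(c)\ge\frac{\eta^2\,\Phi(c)}{3\Lambda'}.$$
It remains to exhibit three valid choices of $\Lambda'$. Let $y$ be optimal in (3) for $\zeta$, so that $\sum y_S\le1$.

*(a) $\Lambda'=2^\kappa$.* Let $j_i$ attain the minimum in the definition of $\kappa$. Among the sets $S$ with $i\in C(S)$, the difference $S\setminus\mathrm{an}(R_{j_i})$ takes at most $2^\kappa$ values. One value $T_i$ carries weight at least $2^{-\kappa}\zeta_i^2$. Apply Lemma 4.

*(b) $\Lambda'=3(1+\log n)^2$.* For $0\le t<\lceil\log_2n\rceil$, the clean units with $2^{-t-1}<\zeta_i^2\le2^{-t}$ are fractionally covered by $2^{t+1}y$. By rounding, at most $(1+\log n)2^{t+1}$ coalitions cover them. Give each corresponding set $S$ weight $2^{-t}$.

Each remaining clean unit has $\zeta_i^2\le1/n$; give $\{Y_i\}$ weight $\zeta_i^2$. Weights given to the same set are added. The total is at most
$$1+2(1+\log n)\lceil\log_2n\rceil\le\Lambda'.$$
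Every clean unit is now covered by a single set of weight at least $\zeta_i^2$. That set determines $T_i$, with $j_i=i$. Divide the weights by $\Lambda'$ and apply Lemma 4.

*(c) $\Lambda'=\ell+m^{10}\max_i\Phi(x_i)$.* Formula (8), applied to $x_i$, gives $\zeta_i^2\le\Phi(x_i)$. So $\zeta/\sqrt{\Lambda'}$ satisfies the conditions of Lemma 5. □

**Proof of Corollary 1.** Here $\Phi(1)=1/(1+\rho^*)$ and $\ell=1$. Theorem 2 gives the upper bound and the second lower bound. For the first, give weight $1/(1+\rho)$ to each set of a smallest cover. Then apply Lemmas 4 and 3 with $z_i=(1+\rho)^{-1/2}$. □

**Proof of Corollary 2.** The union of the blocks has effective sample size $bN_\varepsilon$. The upper bound follows from Theorem 1 by conditioning on the hidden variables.

For the lower bound, use the same dual solution in every block. The secrets of different blocks are then i.i.d. In the binary version of Lemma 3, they are also independent of the outcomes. Taking each block's secret as its hidden variable makes both mixtures laws of i.i.d. blocks in the model. □
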